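# On the Set-Covering Polytope: The number of facets with right hand side $k$ on $m$ rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Balas and Ng, a facet of the set-covering polytope with right hand side 2 is determined by a set of rows of the constraint matrix. A matrix with $m$ rows therefore has fewer than $2^m$ such facets, however many columns it has. Saxena showed that for right hand side 3 even the support does not determine the facet. We ask how many facets with right hand side $k$ a matrix with $m$ rows, and any number of columns, can have. For $k=3$ we find the exact maximum, through a correspondence with maximal intersecting families of sets of rows. For $3\le k=o(\sqrt m)$ we prove that the binary logarithm of the maximum is asymptotic to $\frac12\lfloor k/3\rfloor\binom{m}{\lfloor m/2\rfloor}$, and that the same holds for minimal valid inequalities. Thus, for fixed $k$, the exponent increases exactly when $k$ reaches a multiple of 3. With no restriction on the right hand side, the binary logarithm of the maximum number of nontrivial facets lies between $(\frac12-o(1))2^m$ and $(1+o(1))2^m$.

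*Key words*: set covering, facets, subadditive functions, maximal intersecting families, Dedekind's problem.

# 1 Introduction

Given an $m\times n$ matrix $A$ with entries in $\{0,1\}$, the set-covering polytope of $A$ is

$$P_I(A)=\operatorname{conv}\{x\in\{0,1\}^n \mid Ax\ge \mathbf 1\}.$$

Balas and Ng [2] described its minimal valid inequalities with right hand side 2. Each arises by adding a set of rows, dividing and rounding, and there is at most one with a given support. Right hand side 3 was studied by Sánchez, Sobrón and Vitoriano [13] and by Saxena [14]. Saxena observed that uniqueness fails, and showed that the minimal inequalities on one support correspond to certain independent dominating sets of a *generator hypergraph*.

In Saxena's procedure a set of rows still selects the support, but a further choice is then made among the columns. This raises the question of how much the further choice adds. If the number of rows is fixed and the columns are arbitrary, how many facets with right hand side 3 can there be? Does the number jump again at 4, at 5, and so on? We answer the first question exactly and the second asymptotically. The jumps occur at $3,6,9,\dots$.

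Facets of $0/1$ polytopes are usually counted in terms of the dimension; see Castillo and Ferroni [5] for recent progress. The work closest to our row count is that of Chau, Duval, Faridi, Holleben, Morey and Şega [6]. They study symbolic powers of squarefree monomial ideals with $m$ generators, and the minimal generators of the $k$th symbolic power are our minimal inequalities with right hand side $k$. They show that a single "extremal ideal" is the worst case for every $k$, and they carry out the count for $k=2$. We know of no earlier count, valid for general $m$, for any $k\ge3$. Our starting point is the subadditive description of master polyhedra due to Aráoz [1]; see also Johnson [9]. Our upper bound uses the container method of Kleitman and Winston [11], which Balogh, Treglown and Wagner [3] applied to Kleitman's theorem [10] on antichains. Pippenger [12] gave a related entropy proof of that theorem.

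*Section 1.1* fixes the notation, and *Section 1.2* summarizes the results.

## 1.1 Definitions and Notations

Let $M=\{1,\dots,m\}$, $m\ge2$, index the rows, and let $M^j\subseteq M$ be the set of rows covered by column $j$. We write $\bar S=M\setminus S$, and $S\pm i$ for the addition or removal of one element. We assume that $A$ has no zero column and at least two ones in each row, so that $P_I(A)$ is full-dimensional. A facet is *nontrivial* if it is not given by a bound $x_j\ge0$ or $x_j\le1$. Nontrivial facets have nonnegative coefficients and a positive right hand side.

Unless stated otherwise, inequalities $\alpha x\ge k$ have nonnegative integer coefficients and $k\ge1$. A cover is *tight* if its weight under $\alpha$ is exactly $k$. A valid inequality is *minimal* if no positive coefficient can be lowered, or equivalently, if every column lies in a tight cover. Facet-defining inequalities are minimal. A facet *has right hand side $k$* if this is its right hand side when it is written with coprime integers.

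Taking maxima over all matrices with $m$ rows, we define:

- $N_k(m)$, the maximum number of minimal valid inequalities with right hand side $k$;
- $F_k(m)$, the maximum number of facets with right hand side $k$;
- $F(m)$, the maximum number of nontrivial facets.

The *master matrix* $U$ has one column for each nonempty subset of $M$. Let $\mathcal S_k$ be the set of functions $f:2^M\to\mathbb Z$ such that $f(\emptyset)=0$ and, for all $S,T\subseteq M$,

$$f(S)\le f(S\cup T)\le f(S)+f(T),\qquad f(S)+f(\bar S)=k. \tag{1.1}$$

We identify $f$ with the inequality $\sum_{S\ne\emptyset}f(S)x_S\ge k$.

A *maximal intersecting family* on a nonempty set $R$ is a family of subsets of $R$ that is closed under supersets and contains exactly one of $S$ and $R\setminus S$ for each $S\subseteq R$. Their number for $|R|=r$ is denoted by $\lambda(r)$. For $r=1,\dots,7$ it equals $1,2,4,12,81,2646,1422564$ (see [4]).

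Finally, $B_m=\binom m{\lfloor m/2\rfloor}$. The constants implied by $O(\cdot)$ are absolute.

## 1.2 Main Results

*Section 2* reduces all three maxima to the master matrix and gives a sufficient condition for a facet.

*Section 3* treats right hand side 3. We prove that

$$N_3(m)=\sum_{r\ge1}\binom mr\lambda(r),\qquad F_3(m)=\sum_{r\ge4}\binom mr\bigl(\lambda(r)-2r\bigr).$$

Among these facets of $P_I(U)$, those of Chvátal rank one correspond to weighted majority games. All the others have rank two.

*Sections 4 and 5* prove the upper and lower bounds of our main result (*Theorem 5.2*). If $m\to\infty$ and $3\le k=o(\sqrt m)$, then

$$\log_2F_k(m)\sim\log_2N_k(m)\sim\frac12\Bigl\lfloor\frac k3\Bigr\rfloor B_m .$$

In particular, $F_k(m)=F_3(m)^{\lfloor k/3\rfloor+o(1)}$ for each fixed $k\ge3$. The extremal matrices necessarily have exponentially many columns, since $n$ columns allow at most $(k+1)^n$ minimal inequalities.

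*Section 6* determines $\log_2F(m)$ within a factor $2+o(1)$. It follows that the formula above for $F_k(m)$ fails once $k\ge8\sqrt m$.

# 2 The Master Matrix

The first lemma is classical in substance [1, 9]. We include a proof of the form that we need.

**Lemma 2.1**

1. *The minimal valid inequalities of $P_I(U)$ with right hand side $k$ are the members of $\mathcal S_k$.*
2. *If $\alpha x\ge k$ is a minimal valid inequality of $P_I(A)$, then there is $f\in\mathcal S_k$ with $\alpha_j=f(M^j)$ for all $j$.*

**Proof:** A function $f\in\mathcal S_k$ is valid because it is subadditive and $f(M)=k$. It is minimal because $S$ and $\bar S$ form a tight cover.

Conversely, let $f$ be minimal, put $f(\emptyset)=0$, and let $\mathcal C$ be a tight cover containing $S$. Replacing $S$ in $\mathcal C$ by sets $T_1,\dots,T_p$ whose union contains $S$ shows that $f(S)\le\sum f(T_i)$. Hence $f$ is monotone and subadditive. The other members of $\mathcal C$ cover $\bar S$, so $f(\bar S)\le k-f(S)$. Validity gives the reverse inequality.

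For the second statement, give column $S$ of $U$ the coefficient $\min(\{k\}\cup\{\alpha_j\mid M^j=S\})$. This inequality is valid. Lowering its coefficients until it is minimal gives $f\in\mathcal S_k$ with $f(M^j)\le\alpha_j$. Since $\sum_jf(M^j)x_j\ge k$ is valid for $P_I(A)$ and $\alpha$ is minimal, equality holds for every $j$. ■

Call $\pi:2^M\to\mathbb R$ *compatible* with $f\in\mathcal S_k$ if $\pi(\emptyset)=0$ and $\sum_{S\in\mathcal C}\pi(S)=\pi(M)$ for every tight cover $\mathcal C$. As $\{M\}$ is tight, these are the linear functions that are constant on the face defined by $f$. So *$f$ defines a facet if and only if every compatible function is a multiple of $f$.*

If $f(S)=0$, the tight cover $\{M,S\}$ gives $\pi(S)=0$. A covering list of sets with total weight $k$ can repeat only sets of weight zero, so such repetitions are harmless. The lists $(T,\bar T)$ and $(S,S',\bar T)$ now give $\pi(T)+\pi(\bar T)=\pi(M)$ and

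$$T\subseteq S\cup S',\ \ f(T)=f(S)+f(S')\quad\Longrightarrow\quad\pi(T)=\pi(S)+\pi(S'). \tag{2.1}$$

Taking $S'=\emptyset$, we see that nested sets with the same value of $f$ have the same value of $\pi$.

**Lemma 2.2** *The maxima $N_k(m)$, $F_k(m)$ and $F(m)$ are all attained by $U$. In particular $N_k(m)=|\mathcal S_k|$.*

**Proof:** For $N_k(m)$ this is *Lemma 2.1*. Let $\alpha x\ge k$ define a facet of $P_I(A)$. Append the columns of $U$ to $A$ one at a time and lift sequentially. That is, give the new column $S$ the coefficient $k-z$, where $z$ is the least weight of a set of earlier columns covering $\bar S$. This coefficient is an integer between $0$ and $k$. Each step preserves validity and adds one linearly independent tight point.

We obtain a facet of $P_I([A\ U])$. By *Lemma 2.1*, its coefficients are the values of some $f\in\mathcal S_k$. If $\pi$ is compatible with $f$, then giving each column $j$ the coefficient $\pi(M^j)$ defines a linear function that is constant on this facet. Hence $\pi$ is a multiple of $f$, and $f$ defines a facet of $P_I(U)$. Since $f$ extends $\alpha$, coprimality is preserved and distinct facets have distinct lifts. ■

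The next lemma is a set-function analogue of the two-slope theorem of Gomory and Johnson [8].

**Lemma 2.3** *Let $f\in\mathcal S_k$ satisfy $f(\{i\})\le1$ for all $i$. Let $G$ be the graph on $\{i\mid f(\{i\})=1\}$ whose edges are the pairs with $f(\{i,j\})=1$. If $G$ is connected, then $f$ defines a facet with right hand side $k$. In particular this holds if $f\le1$ on all sets of size at most 2.*

**Proof:** The graph $G$ has a vertex, since $f(M)>0$. So some coefficient is 1, and the coefficients are coprime.

Let $\pi$ be compatible with $f$. For each edge of $G$ we have $\pi(\{i\})=\pi(\{i,j\})=\pi(\{j\})$, so $\pi(\{i\})$ has a common value $c$ on the vertices of $G$. For $i\notin S$, the difference $f(S+i)-f(S)$ is $0$ or $1$. In the first case $\pi(S+i)=\pi(S)$. In the second case $i$ is a vertex of $G$, and (2.1) gives $\pi(S+i)=\pi(S)+c$. By induction on $|S|$, $\pi=cf$. ■

# 3 Right Hand Side 3 and Maximal Intersecting Families

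Let $\rho_i\in\mathcal S_1$ be the $i$th row of $U$. For nonempty $R\subseteq M$, let $\beta_R(S)$ be $0$ if $S\cap R=\emptyset$, be $2$ if $R\subseteq S$, and be $1$ otherwise. These are the inequalities of Balas and Ng, and they make up $\mathcal S_2$. Each is obtained by adding the rows in $R$, dividing by $|R|-\frac12$ and rounding up.

For a maximal intersecting family $\mathcal W$ on $R$, define

$$f_{R,\mathcal W}(S)=\begin{cases}0&\text{if }S\cap R=\emptyset,\\ 3&\text{if }R\subseteq S,\\ 2&\text{if }S\cap R\in\mathcal W\setminus\{R\},\\ 1&\text{otherwise.}\end{cases}$$

The *star* at $i\in R$ consists of the subsets of $R$ containing $i$. For $|R|\ge3$, the *apex family* at $i$ is obtained from the star by replacing $\{i\}$ with $R-i$.

**Theorem 3.1** *The map $(R,\mathcal W)\mapsto f_{R,\mathcal W}$ is a bijection onto $\mathcal S_3$. The inequality $f_{R,\mathcal W}$ defines a facet of $P_I(U)$ with right hand side 3 if and only if $\mathcal W$ is neither a star nor an apex family.*

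**Proof:** Given $f\in\mathcal S_3$, let $R=\{i\mid f(\{i\})>0\}$. By (1.1), $f(S)=f(S\cap R)$. Also $f(S)=0$ exactly when $S\cap R=\emptyset$, and hence $f(S)=3$ exactly when $R\subseteq S$. The family $\mathcal W=\{S\subseteq R\mid f(S)\ge2\}$ is maximal intersecting, and $f=f_{R,\mathcal W}$.

Conversely, $f=f_{R,\mathcal W}$ is monotone, satisfies $f(S)+f(\bar S)=3$, and determines $R$ and $\mathcal W$. Subadditivity could fail only if $f(S)=f(T)=1$ and $R\subseteq S\cup T$. But then $T\cap R$ would contain $R\setminus S\in\mathcal W$, contrary to $f(T)=1$.

*Necessity:* If $|R|=1$, then $f=3\rho_i$ is not written with coprime integers. For any other star, $f=\rho_i+\beta_R$. For an apex family, $f=\rho_i+\beta_{R-i}$. In both cases $f$ is a sum of two nonproportional valid inequalities, so it does not define a facet.

*Sufficiency:* If $\mathcal W$ is not a star, it contains no singleton, so $|R|\ge3$ and $f(\{i\})=1$ for $i\in R$. Suppose that the graph of *Lemma 2.3* is disconnected. Then $R$ splits into two nonempty parts such that every pair meeting both parts belongs to $\mathcal W$. As $\mathcal W$ is intersecting, one part is a singleton $\{i\}$. Thus $\mathcal W$ contains $R-i$ and all pairs $\{i,j\}$, so it is the apex family at $i$. In all other cases *Lemma 2.3* applies. ■

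For $|R|\le3$, every maximal intersecting family is a star or an apex family. For $|R|\ge4$, there are $2|R|$ distinct families of these two kinds. With *Lemma 2.2* we obtain the following.

**Corollary 3.2** $\displaystyle N_3(m)=\sum_{r\ge1}\binom mr\lambda(r)$ *and* $\displaystyle F_3(m)=\sum_{r\ge4}\binom mr(\lambda(r)-2r)$. ■

For $m=4,5,6,7$, the values of $F_3(m)$ are $4$, $91$, $3120$ and $1442619$.

**Remark 3.3** For the matrix $U$ and full support, the generator hypergraph in the procedure of [14] is the graph on the nonempty proper subsets of $M$ in which $S$ and $T$ are adjacent when $S\cup T=M$. Complementing the members of an independent dominating set, and adding $M$, gives a maximal intersecting family. Thus the first part of *Theorem 3.1* is the form that Saxena's correspondence takes on the master matrix.

Call $\mathcal W$ a *weighted majority game* if $\mathcal W=\{S\subseteq R\mid u(S)>u(R)/2\}$ for some nonnegative weights $u$, where $u(S)=\sum_{i\in S}u_i$.

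**Theorem 3.4** *Let $f=f_{R,\mathcal W}$ define a facet of $P_I(U)$ with right hand side 3. Its Chvátal rank is one if $\mathcal W$ is a weighted majority game, and two otherwise. At most $2^{m^2+m}$ of these facets have rank one.*

**Proof:** Let $P$ be the linear relaxation, and let $P'$ be its Chvátal closure, which is defined by finitely many cuts [15]. The facet is neither a row nor a bound, so it is not valid for $P$. If it is valid for $P'$, it is a facet of $P'$, so one of the cuts is $t(fx)\ge3t$ for some $t>0$. Since $f$ has a coefficient 1, $t$ is an integer, and $\min_Pfx>3-1/t\ge2$. Conversely, $\min_Pfx>2$ gives the facet by rounding. By duality, the rank is therefore one if and only if some $u\ge0$ satisfies

$$u(M)>2,\qquad u(S)\le f(S)\ \text{ for all } S.$$

Such a $u$ vanishes outside $R$. It gives weight at most $1<u(R)/2$ to every subset of $R$ outside $\mathcal W$, so $\mathcal W$ is a weighted majority game. Conversely, in such a game the subsets outside $\mathcal W$ have strictly less than half of the weight. We may therefore perturb the weights to be positive on $R$. Scaling them to have total $2+\varepsilon$, for small $\varepsilon>0$, gives a suitable $u$.

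Next let $f(S)>0$. The inequality $fx-x_S\ge2$ is valid for $P_I(U)$, so it is dominated by some $\beta_{R'}$ and holds on $P'$. Every $x\in P'$ has $x_S>0$ for some such $S$. Hence $\min_{P'}fx>2$, and the rank is at most two.

Finally, a weighted majority game on $r$ rows is determined by a region of an arrangement of $2^{r-1}$ hyperplanes in $\mathbb R^r$. There are at most $2^{r^2}$ regions, and fewer than $2^m$ choices of $R$. ■

As an example, identify seven rows with the points of the Fano plane, and let $\mathcal W$ consist of the sets that contain a line. This family is maximal intersecting, and it gives a facet by *Theorem 3.1*. Under any weighting, the lines have on average $3/7$ of the total weight. So $\mathcal W$ is not a weighted majority game, and the facet has rank two.

# 4 An Upper Bound for Minimal Valid Inequalities

In this section $m$ is sufficiently large and $k\ge1$ is arbitrary. Put

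$$q=\lfloor k/3\rfloor,\qquad \eta=m^{-1/4}\sqrt{\ln m},\qquad a=\lfloor m/2\rfloor-\lceil\sqrt{m\ln m}\,\rceil .$$

Let $C_0\subset C_1\subset\dots\subset C_m$ be a uniformly random maximal chain of subsets of $M$. Almost all subsets of $M$ have size between $a$ and $m-a$. The first lemma shows that, on average, a function in $\mathcal S_k$ rises by little more than $q$ across this band. This is the source of the factor $\lfloor k/3\rfloor$.

**Lemma 4.1** *For every $f\in\mathcal S_k$, we have $\mathbb E[f(C_{m-a})-f(C_a)]\le q+k\eta$.*

**Proof:** Denote the expectation by $\delta$. Let $b=m-2a$ and $t=\lfloor a/b\rfloor$, so that $t\sim\frac14\sqrt{m/\ln m}$. Let $p$ be the probability that a uniformly random $b$-set $B$ has $f(B)\ge q+1$. The set $C_{m-a}\setminus C_a$ is a uniformly random $b$-set, so subadditivity gives

$$\delta\le q+kp. \tag{4.1}$$

Now choose $t$ independent uniformly random $b$-sets, and then a uniformly random $a$-set containing their union. This is possible because $tb\le a$. By symmetry, the resulting $a$-set is uniformly distributed. Since $f$ is monotone,

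$$\mathbb Ef(C_a)\ge(q+1)(1-e^{-pt}).$$

By (1.1), $\delta=k-2\,\mathbb Ef(C_a)$. Using $k\le3q+2$ and $q+1\le k$, we obtain

$$\delta\le k-2(q+1)+2(q+1)e^{-pt}\le q+2ke^{-pt}. \tag{4.2}$$

If $p\le(\ln t)/t$, apply (4.1). Otherwise apply (4.2). The lemma follows because $(\ln t)/t$ and $2/t$ are both at most $\eta$. ■

An *up-set* is a family closed under supersets, and a *down-set* is a family closed under subsets. The next lemma uses the algorithm of Kleitman and Winston [11]. We need to bound the undecided part of an up-set in terms of how often a chain enters the up-set within the band.

**Lemma 4.2** *There is a collection of at most $2^{O(\eta B_m)}$ partitions $(\mathcal D,\mathcal X,\mathcal U)$ of $2^M$ with the following property. For every up-set $\mathcal G$, one of the partitions satisfies $\mathcal U\subseteq\mathcal G$, $\mathcal D\cap\mathcal G=\emptyset$ and*

$$|\mathcal X|\le\bigl(\Pr[C_a\notin\mathcal G,\ C_{m-a}\in\mathcal G]+O(\eta)\bigr)B_m .$$

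**Proof:** Let $\Delta=\lceil\eta m\rceil$. The upper and lower neighbours of $S$ are the sets obtained by adding and by deleting one element, respectively. Start with $\mathcal X=2^M$. As long as some $S\in\mathcal X$ has at least $\Delta$ upper neighbours in $\mathcal X$, or at least $\Delta$ lower neighbours in $\mathcal X$, do the following.

1. Take the first such $S$ in a fixed order. Call it *rising* if it has at least $\Delta$ upper neighbours in $\mathcal X$, and *falling* otherwise.
2. If $S\in\mathcal G$, put $S$ and all its supersets into $\mathcal U$. Otherwise put $S$ and all its subsets into $\mathcal D$. Remove these sets from $\mathcal X$.
3. Record a 1 if $S$ is rising and in $\mathcal G$, or falling and not in $\mathcal G$. Otherwise record a 0.

Throughout, $\mathcal U$ is an up-set contained in $\mathcal G$, and $\mathcal D$ is a down-set disjoint from $\mathcal G$. There are at most $2^m$ steps. The record, padded with zeros to length $2^m$, determines the whole run. Each 1 removes at least $\Delta$ sets from $\mathcal X$. So the number of outcomes is at most

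$$\sum_{i\le2^m/\Delta}\binom{2^m}{i}\le(e\Delta)^{2^m/\Delta}=2^{O(\eta B_m)},$$

where we used $2^m=O(\sqrt m\,B_m)$.

Consider the final partition. For $S\in\mathcal X$ of size $s$ with $a<s<m-a$, let $E_S$ be the event that $C_s=S$ and that neither $C_{s-1}$ nor $C_{s+1}$ is in $\mathcal X$. By the stopping rule,

$$\Pr[E_S]\ge\frac{1-2\Delta/a}{B_m}.$$

Since $\mathcal U$ is an up-set and $\mathcal D$ is a down-set, $E_S$ implies that $C_{s-1}\in\mathcal D$ and $C_{s+1}\in\mathcal U$. Then $S$ is the only member of $\mathcal X$ on the chain, $C_a\notin\mathcal G$, and $C_{m-a}\in\mathcal G$. So the events $E_S$ are disjoint, and each implies the event in the statement. As $\Delta/a=O(\eta)$, the members of $\mathcal X$ in the band obey the required bound. By Hoeffding's inequality, at most $2^{m+1}/m^2=O(\eta B_m)$ sets lie outside the band. ■

**Theorem 4.3** *For all sufficiently large $m$ and all $k\ge1$,*

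$$\log_2N_k(m)\le\bigl(\lfloor k/3\rfloor+O(k\eta)\bigr)\frac{B_m}2 .$$

**Proof:** For $f\in\mathcal S_k$, apply *Lemma 4.2* to each up-set $\mathcal G_v=\{S\mid f(S)\ge v\}$, $v=1,\dots,k$. This assigns to $f$ one of at most $2^{O(k\eta B_m)}$ sequences of partitions $(\mathcal D_v,\mathcal X_v,\mathcal U_v)$. We have

$$\sum_{v=1}^k\Pr[f(C_a)<v\le f(C_{m-a})]=\mathbb E[f(C_{m-a})-f(C_a)].$$

By *Lemma 4.1*, every sequence that occurs therefore satisfies $\sum_v|\mathcal X_v|\le(q+O(k\eta))B_m$.

Fix such a sequence, and let $\chi(S)$ be the number of $v$ with $S\in\mathcal X_v$. Since $f(S)$ is the number of $v$ with $S\in\mathcal G_v$, it has at most $1+\chi(S)$ possible values. Each of $f(S)$ and $f(\bar S)$ determines the other. So the number of possibilities for this pair of values is at most

$$1+\min\{\chi(S),\chi(\bar S)\}\le2^{(\chi(S)+\chi(\bar S))/2}.$$

Multiplying over complementary pairs, at most $2^{\frac12\sum_v|\mathcal X_v|}$ functions are assigned to the sequence. The theorem follows from *Lemma 2.2*. ■

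# 5 A Matching Construction of Facets

We prescribe coefficients on a few layers of sets near the middle, with a free binary choice for each complementary pair. *Lemma 2.3* then shows that every minimal completion is a facet.

**Theorem 5.1** *If $k\ge3$ and $m\ge8k$, then*

$$\log_2F_k(m)\ge\bigl(1-O(k^2/m)\bigr)\lfloor k/3\rfloor\frac{B_m}2 .$$

**Proof:** Write $k=3q+s$ with $s\in\{0,1,2\}$. Give rows $1,\dots,m-1$ weight $w_i=1$, and choose $w_m\in\{1,2\}$ so that $w(M)$ is even. Define

$$\ell(S)=\frac k2+\frac{w(S)-w(M)/2}4,\qquad c(S)=\begin{cases}q+\lceil s/2\rceil&\text{if }m\in S,\\ q+\lfloor s/2\rfloor&\text{if }m\notin S.\end{cases}$$

Then $\ell(S)+\ell(\bar S)=k$ and $c(S)+c(\bar S)=k-q$. Hence the family

$$\mathcal L=\Bigl\{S\ \Big|\ \ell(S)-c(S)\in\{\tfrac12,\tfrac32,\dots,q-\tfrac12\}\Bigr\}$$

is closed under complements.

For $S\in\mathcal L$ we have $q+\frac12\le\ell(S)\le k-q-\frac12$, and so $|w(S)-w(M)/2|\le2q+2$. It follows that $|S|$ is within $2q+3\le2k$ of $m/2$. In particular, $S$ and $\bar S$ both have at least $2k$ elements.

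Fix whether $m\in S$, and fix one of the $q$ permitted values of $\ell(S)-c(S)$. This prescribes an integer value of $w(S)$, and hence an integer value $z$ of $|S\setminus\{m\}|$, with $|z-(m-1)/2|\le2k$. Thus $|\mathcal L|$ is a sum of $2q$ binomial coefficients $\binom{m-1}z$. Each is at least $(1-O(k^2/m))B_m/2$, so

$$|\mathcal L|\ge(1-O(k^2/m))\,qB_m .$$

On $\mathcal L$ choose $h(S)=\ell(S)\pm\frac12$, with opposite signs on complementary sets. There are $2^{|\mathcal L|/2}$ choices. Each gives an integer-valued function with $h(S)\ge c(S)$ and $h(S)+h(\bar S)=k$. Extend $h$ by the value $1$ on sets of size 1 or 2, which we call *small*, and by the value $k$ on all remaining nonempty sets.

We claim that $hx\ge k$ is valid for $P_I(U)$. It suffices to consider a cover made of small sets and $j$ members of $\mathcal L$. There are three cases.

1. $j\le1$: At least $2k$ rows must be covered by small sets, which costs at least $k$.

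2. $j\ge3$: If $s\ne1$, three members of $\mathcal L$ cost at least $3(q+s/2)\ge k$. If $s=1$, each member of $\mathcal L$ costs at least $q$, and a column covering row $m$ is either small or costs at least $q+1$. So the total is at least $3q+1=k$.

3. $j=2$: Write the two members as $S$ and $\bar T$, and let $b=|T\setminus S|$ be the number of rows they leave uncovered. The cost is at least $h(S)+k-h(T)+\lceil b/2\rceil$, so we need
$$h(T)-h(S)\le\lceil b/2\rceil .$$
This is clear if $T=S$. Otherwise put $d=\ell(T)-\ell(S)=(w(T)-w(S))/4$. Then $d$ is an integer and $h(T)-h(S)\le d+1$. If $b=0$, then $T$ is a proper subset of $S$, so $d\le-1$. If $b\ge1$, then $w(T)-w(S)\le b+1$, so $d\le\lfloor(b+1)/4\rfloor\le\lceil b/2\rceil-1$.

This proves the claim. Now lower coefficients of $h$ to obtain a minimal inequality $f\in\mathcal S_k$. On $\mathcal L$ we have $f=h$, because $f\le h$ and both functions sum to $k$ on complementary pairs. On small sets $f\le1$, so $f$ defines a facet with right hand side $k$ by *Lemma 2.3*. Different choices of $h$ give different facets. ■

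To illustrate, let $m$ be even. For $k=3$, the family $\mathcal L$ is the middle layer, and in each complementary pair one set receives coefficient 1 and the other 2. This is the standard construction of many maximal intersecting families (see [4]). For $k=6$, the sets of size $m/2-2$ receive arbitrary coefficients from $\{2,3\}$, and their complements receive 4 or 3 accordingly.

We have $F_k(m)\le N_k(m)$, and $k\le5\lfloor k/3\rfloor$ for $k\ge3$. So *Theorems 4.3 and 5.1* give the main result.

**Theorem 5.2** *If $m\to\infty$ and $3\le k=o(\sqrt m)$, then $\log_2F_k(m)$ and $\log_2N_k(m)$ are both equal to*

$$(1+o(1))\,\frac12\Bigl\lfloor\frac k3\Bigr\rfloor\binom m{\lfloor m/2\rfloor}.\qquad■$$

**Remark 5.3** For $k=3$, *Corollary 3.2* reduces this statement to the known asymptotics of $\log_2\lambda(m)$ [4]. For larger $k$, counting monotone functions with values in $\{0,\dots,k\}$ and $f(S)+f(\bar S)=k$ would give an exponent of about $kB_m/2$. *Lemma 4.1* is what removes two thirds of it. Compared with the inequalities of [13, 14], right hand sides 4 and 5 add nothing to the leading term of the exponent, while right hand side 6 doubles it.

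**Remark 5.4** Let $I$ be the squarefree monomial ideal whose generators have the rows of $A$ as exponent vectors. A monomial with exponent vector $\alpha$ lies in the symbolic power $I^{(k)}$ exactly when $\alpha x\ge k$ is valid. The matrix $U$ gives the extremal ideal $\mathcal E_m$ of [6], so $\mathcal E_m^{(k)}$ has $N_k(m)$ minimal generators. Those lying in the ordinary power $\mathcal E_m^k$ are the $\binom{m+k-1}k$ sums of $k$ rows. The number of remaining generators is the *symbolic defect*. By [6], it is the largest possible for a squarefree monomial ideal with $m$ generators, and it is computed there for $k=2$. *Corollary 3.2* gives the value $\sum_{r\ge1}\binom mr\lambda(r)-\binom{m+2}3$ for $k=3$. *Theorem 5.2* gives its logarithm asymptotically for $3\le k=o(\sqrt m)$.

# 6 Unrestricted Right Hand Sides

The upper bound below uses the volume argument of Elbassioni, Lotker and Seidel [7].

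**Theorem 6.1** *As $m\to\infty$, we have $(\frac12-o(1))2^m\le\log_2F(m)\le(1+o(1))2^m$.*

**Proof:** *Upper bound:* Let $Q$ be the polytope of real-valued functions satisfying $f(\emptyset)=0$ and (1.1) with $k=1$. Every point of $Q$ is a valid inequality for $P_I(U)$. Hence each nontrivial facet, scaled to have right hand side 1, is a vertex of $Q$.

Put $y_S=f(S)-\frac12$. Then $y_{\bar S}=-y_S$, so we use one coordinate for each of the $D=2^{m-1}$ complementary pairs. The polytope $Q$ is defined by $y_M=\frac12$, by $y_S\le y_T$ for $S\subset T$, and by $y_S+y_{S'}+y_{S''}\ge-\frac12$ for the partitions of $M$ into three nonempty parts.

Call a coordinate *central* if $m/3<|S|<2m/3$. The number $D'$ of other coordinates is $o(D)$. At most two parts of a partition are central. So every constraint has an integer normal vector of $\ell_1$-norm at most 2 on the central coordinates and at most 3 on the others. These normals lie in a product $K$ of two cross-polytopes, whose volume is

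$$\frac{4^{D-D'}\,6^{D'}}{(D-D')!\,D'!}.$$

At each vertex of $Q$, choose $D$ linearly independent normals of tight constraints. Together with the origin they span a simplex of volume at least $1/D!$, contained in $K$ and in the normal cone of the vertex. These simplices have disjoint interiors. So the number of vertices is at most $\binom D{D'}4^{D-D'}6^{D'}=4^{(1+o(1))D}$.

*Lower bound:* Let $g$ be a $0/1$-valued function on the nonempty proper subsets of $M$, with $g(S)+g(\bar S)=1$. Put

$$f(S)=|S|+1+g(S),\qquad f(\emptyset)=0,\qquad f(M)=m+3 .$$

Then $f$ is monotone, it is subadditive on disjoint sets, and $f(S)+f(\bar S)=m+3$. Hence $f\in\mathcal S_{m+3}$.

Let $m$ be large, let $p$ be the least even integer with $p\ge m/5$, and let $r=2p+1$. For $1\le|S|\le r$, set $g(S)=1$ exactly when $|S|$ is even and different from $p$. This leaves a free choice on the $(1-o(1))2^{m-1}$ complementary pairs with $r<|S|<m-r$. We show that every choice gives a facet.

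Let $\pi$ be compatible with $f$. By (2.1) we have two rules.

- (a) If $S$ and $T$ are disjoint, $g(S)=g(T)=0$ and $g(S\cup T)=1$, then $\pi(S\cup T)=\pi(S)+\pi(T)$.
- (b) If $g(S)=1$ and $g(S+i)=0$, then $\pi(S+i)=\pi(S)$.

For distinct $i,j,l$, the rules give $\pi(\{i\})+\pi(\{j\})=\pi(\{i,j,l\})=\pi(\{i\})+\pi(\{l\})$. So $\pi$ is constant on singletons. After subtracting a multiple of $f$, we may assume that $\pi$ vanishes on singletons, and hence on all sets of size at most 3. We prove that $\pi=0$ in four steps.

1. *Sets $S$ of odd size at most $r$.* We use induction on $|S|\ge5$. If $|S|\ne p+1$, delete an element $i$ and split $S-i$ into two odd sets. Rules (a) and (b) give $\pi(S)=\pi(S-i)=0$. If $|S|=p+1$, add an element $i$ and split $S+i$ into sets of sizes $p-1$ and 3. Rule (a) gives $\pi(S+i)=0$, and then $\pi(S)=0$.

2. *Sets $S$ of even size less than $m-r$ with $g(S)=1$.* Since $m-r\le2r$, such a set splits into two odd sets of size at most $r$. Rule (a) gives $\pi(S)=0$.

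3. *Sets of size $p$.* If $S$ and $T$ are disjoint $p$-sets, then rule (a) and step 2 give $\pi(S)=-\pi(T)$. Every $p$-set is one of three pairwise disjoint $p$-sets, so $\pi(S)=0$.

4. *Sets $S$ of odd size with $r<|S|<m-r$ and $g(S)=1$.* Since $m\le2r+p$, such a set splits into a $p$-set and an odd set of size at most $r$. Rule (a) gives $\pi(S)=0$.

If $m$ is odd, partition $M$ into three odd sets of size at most $r$. If $m$ is even, partition it into a $p$-set and two such sets. In both cases we get a tight cover on which $\pi$ vanishes, so $\pi(M)=0$. Every complementary pair contains a set on which $\pi$ vanishes, and $\pi(S)+\pi(\bar S)=\pi(M)=0$. Hence $\pi=0$, and $f$ defines a facet. Different choices of $g$ give different facets. ■

**Remark 6.2** Since $B_m\sim2^m\sqrt{2/(\pi m)}$, the expression in *Theorem 5.2* exceeds $1.06\cdot2^m$ when $k\ge8\sqrt m$ and $m$ is large. By *Theorem 6.1* it cannot then describe $\log_2F_k(m)$. So $\sqrt m$ is the scale at which the formula stops holding for facets. We have not determined $\log_2F_k(m)$ asymptotically when $k$ is proportional to $\sqrt m$, nor closed the factor 2 in *Theorem 6.1*.
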